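# The Computational Price of the Threshold in Learning Sparse Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear classifiers on $[0,1]^d$ with at most $k$ unit weights and a fixed threshold $\theta$, on data that they separate with a margin. Exhaustive search learns this class with $O(k\log d)$ mistakes, whereas Winnow makes $O(\theta k\log d)$. We prove that if Ring-LWE is nearly exponentially hard, then no polynomial-time learner, proper or improper, can avoid the factor $\theta$. The lower bound matches Winnow up to a universal constant for thresholds as large as $\min\{k,\log d\}/\mathrm{poly}(\log\log d)$, in both the online and batch settings. For $k=\log d$, efficiently learning a sparse majority therefore takes $\tilde\Theta(k^2\log d)$ examples. For $r$-of-$k$ formulas on Boolean instances, in the same regime, we show that Winnow is optimal for $r$ up to about $k^{1/3}$, and optimal within a factor $O(\log^2 r)$ for $r$ up to about $\sqrt k$.

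**Keywords:** linear classifiers, Winnow, mistake bounds, computational sample complexity, learning with errors

## 1. Introduction

This paper is about the number of examples that an efficient algorithm needs in order to learn the class

$$
\mathcal S_{k,\theta}=\big\{x\mapsto\langle w,x\rangle-\theta \;\big|\; w\in\{0,1\}^d,\ \|w\|_1\le k\big\}
$$

over instances $x\in[0,1]^d$, when some predictor in the class separates the data with margin $1/2$. On Boolean instances, with $\theta=r-\frac12$, these predictors are the $r$-of-$k$ formulas. They range from disjunctions at $r=1$ to majorities at $r\approx k/2$.

The Winnow algorithm of Littlestone (1988) learns $r$-of-$k$ formulas with $O(rk\log d)$ mistakes. Sabato, Shalev-Shwartz, Srebro, Hsu and Zhang (2015) extended this guarantee to fractional instances and non-separable data. They work with the convex hull $\mathcal H_{k,\theta}$ of the non-negative weight vectors of $\ell_1$-norm at most $k$, and they prove that the complexity of $\mathcal H_{k,\theta}$ is $\theta k$, up to logarithmic factors.

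Their lower bound uses weight vectors with many small entries, and it cannot hold for sparse targets. The class $\mathcal S_{k,\theta}$ has at most $(d+1)^k$ members, so the Halving algorithm makes only $O(k\log d)$ mistakes at every threshold. Halving, however, takes time $d^{\Theta(k)}$. The factor $\theta$ is thus what Winnow pays for replacing sparsity by a convex constraint. For majorities, it is the difference between $k$ and $k^2$.

Must every efficient learner pay this factor? Or could a stronger relaxation, or a different kind of hypothesis, recover the rate of exhaustive search? The question is delicate because the data are noiseless and a consistent halfspace is easy to find.

We show that the factor is necessary, under a quantitative form of the standard Ring-LWE assumption (Assumption 1). Let

$$
\kappa=\frac{\min\{k,\log d\}}{(\log\log d)^{C}}, \tag{1}
$$

where the constant $C$ depends only on the assumption. Our contributions are the following.

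- Every polynomial-time online learner for $\mathcal S_{k,\theta}$ makes $\Omega(\min\{\theta,\kappa\}\,k\log d)$ mistakes. Every polynomial-time batch learner needs $1/\epsilon$ times as many examples to reach error $\epsilon$. For $\theta\le\kappa$ this matches the upper bound up to a universal constant. When $(\log d)^{\Omega(1)}\le k\le\log d$, it determines the complexity at every threshold $\theta\le k/2$ up to a factor $\mathrm{polylog}(k)$. See Theorem 10 in Section 6.

- The same bound holds on Boolean instances for targets with $O(k\log k)$ nonzero dyadic weights, a class that exhaustive search learns with $O(k\log k\log d)$ mistakes. See Corollary 11.

- For $r$-of-$k$ formulas, the bound is $\Omega(rk\log d)$ when $r\le\kappa^{1/3}$, and $\Omega(rk\log d/\log^2 r)$ when $r\le\kappa^{1/2}$. See Theorem 12.

- The proofs rest on a pseudorandom generator in which every output is, up to small noise, the sum of a function of one short key and a function of another. With $2M$ keys it has $M^2$ output blocks. See Theorem 5 in Section 4.

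Two cases remain open. Our bounds do not grow with $\theta$ once $\theta$ exceeds $\log d$. Also, when both the instances and the weights are Boolean, our bound for majorities is about $k^{3/2}\log d$, while the upper bound is $k^2\log d$.

The hard instances are built as follows. Each vertex of a bipartite graph has a secret state of $O(\log d)$ bits. There is a coordinate for every vertex and every possible state, and the target selects the true states. The generator lets the two ends of an edge hold bounded vectors whose difference is a hidden message. A message of small constant Euclidean norm costs only $O(1)$ bits of state, whatever its dimension. A Hadamard transform turns $R$ messages of dimension $R$ into $R^2$ labels at threshold $O(R)$. Each bit in the description of the target therefore accounts for $\Omega(\theta)$ labels that an efficient learner cannot predict.

### 1.1 Related Prior Work

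Gaps between the sample complexities of efficient and inefficient learners were first shown for specially designed classes (Decatur et al., 1999; Servedio, 2000; Shalev-Shwartz et al., 2012). Berthet and Rigollet (2013) showed such a gap for sparse PCA. Daniely et al. (2013) showed one for halfspaces over sparse instances in the agnostic setting. We follow them in turning a learner into a test against random labels.

The closest results concern the gap between $k$ and $k^2$ in sparse linear regression. Buhai et al. (2024) and Kelner et al. (2024) derive it from the conjectured hardness of sparse PCA with a large negative spike, for which they give low-degree evidence. Gupte et al. (2024) relate sparse regression to lattice problems. These works do not give a threshold-dependent bound for classification. Hardness of learning from lattice assumptions goes back to Klivans and Sherstov (2009). Vardi (2026) proves hardness of learning juntas using features that enumerate the values of a block of an LWE secret, as our features do. His targets add the selected entries modulo $q$, which a linear classifier cannot do.

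Our generator is related to the blockwise local generators of Lin and Tessaro (2017). The attacks on locality two (Lombardi and Vaikuntanathan, 2017; Barak et al., 2018) need a number of outputs exponential in the key length, far more than we produce. The construction uses the connection between Ring-LWE and middle products (Roşca et al., 2017; Peikert and Pepin, 2019). It also uses Fourier transforms whose roots of unity are monomials, as in Schönhage and Strassen (1971).

Lifting two shares from $\mathbb Z_q$ to the integers is a tool of homomorphic secret sharing (Boyle et al., 2019). We need a version governed by the Euclidean norm, which is the rounding idea of Raz (2008) and Kindler et al. (2008); see also Alon and Klartag (2009). The use of Hadamard matrices to produce $\theta k$ labels comes from Sabato et al. (2015).

## 2. Notations and Definitions

Logarithms are to base two, and $D=\lfloor\log d\rfloor$. We write $[n]=\{1,\dots,n\}$, and $x[h]$ for a coordinate of a vector $x$. Thresholds are positive multiples of $1/2$. Examples $(x,y)$, with $y\in\{\pm1\}$, are *realizable* by a class if one predictor in the class satisfies $y(\langle w,x\rangle-\theta)\ge\frac12$ on all of them.

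A learner is given $k,\theta,d$. It may be randomized and may use arbitrary hypotheses. It is *efficient* if both it and its hypotheses run in time polynomial in the size of its input. All our instances have rational coordinates of $O(\log d)$ bits. To treat the two settings together, we say that a learner has *cost less than $B$* in either of these cases:

- It is an online learner whose expected number of mistakes is less than $B$ on every realizable sequence.
- It is a batch learner that, for some $\epsilon$ with $1/\epsilon\in\{8,\dots,d\}$, uses fewer than $B/\epsilon$ examples and, on every realizable distribution, has error at most $\epsilon$ with probability at least $2/3$.

### 2.1 Ring Learning with Errors

For $n$ a power of two, let $\mathcal R=\mathbb Z[\zeta]/(\zeta^n+1)$. We identify ring elements with their coefficient vectors. Multiplication by a power of $\zeta$ permutes the coefficients up to sign.

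Fix a modulus $q$ and an error distribution $\chi$ on $\mathcal R$. The Ring-LWE problem (Lyubashevsky et al., 2013) is to distinguish $n$ pairs $(\alpha_i,\alpha_is+e_i)$ from $n$ uniform pairs. Here $s$ and the $\alpha_i$ are uniform in $\mathcal R/q\mathcal R$, the $e_i$ are drawn from $\chi$, and all are independent.

**Assumption 1.** *There are a constant $a\ge1$, odd moduli $q$ with $n^5\le q\le n^{O(1)}$, and distributions $\chi$ supported on $\{e:\|e\|_\infty\le n\}$, such that for all large powers of two $n$, no circuit of size $2^{n/\log^a n}$ solves Ring-LWE with advantage $2^{-n/\log^a n}$.*

The intended $\chi$ is a discrete Gaussian of width $\sqrt n$, whose truncation changes probabilities by $2^{-\Omega(n)}$. The best attacks we know of for these parameters take time $2^{\Theta(n)}$. Even the time $2^{O(n/\log\log n)}$ obtained by Gao et al. (2026) for much smaller errors is consistent with the assumption. Ring-LWE with polynomial modulus is also supported by quantum reductions from worst-case problems on ideal lattices (Lyubashevsky et al., 2013; Peikert et al., 2017).

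Our distinguishers make random choices independently of their input. By averaging, these choices can be fixed and wired into the circuit, so we do not need to sample them efficiently.

### 2.2 Probability Tools

The first fact lets us store a list of waiting times in few bits. Call a list of positive integers *short* if its sum is at most $100D$.

**Proposition 2.** *Let $\Delta\le D/100$. There are at most $d^{0.15}$ short lists of length $\Delta$. Consider $\Delta$ independent waiting times, each for the first success in independent trials with success probability at least $1/4$. They form a short list with probability at least $1-e^{-3D}$.*

**Proof.** The number of short lists is $\binom{100D}{\Delta}\le(10^4e)^{D/100}\le d^{0.15}$. The probability that the sum exceeds $100D$ is at most $\mathbb P[\mathrm{Bin}(100D,\frac14)<\Delta]$. By the Chernoff bound this is at most $e^{-25D/8}$. ∎

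For every power of two $R$ there is a Hadamard matrix $H\in\{\pm1\}^{R\times R}$, satisfying $HH^\top=RI$. Call $Y\in\{\pm1\}^{R\times R}$ *flat* if every row of $H^\top Y/R$ has Euclidean norm at most $2$.

**Proposition 3.** *If $R\ge8$, then at least half of all sign matrices are flat.*

**Proof.** For a uniform $Y$, the squared norm of a row is $\frac1R\sum_{h=1}^R Z_h^2$, where the $Z_h$ are independent normalized Rademacher sums. Their even moments are at most those of a standard Gaussian, so $\mathbb E e^{Z_h^2/4}\le\sqrt2$. By Markov's inequality, the squared norm exceeds $4$ with probability at most $2^{R/2}e^{-R}\le e^{-R/2}$. A union bound over the rows gives $Re^{-R/2}\le\frac12$. ∎

## 3. Upper Bounds

We first record the two known bounds with which our results should be compared.

**Proposition 4.** *The class $\mathcal S_{k,\theta}$ can be learned at cost $O(k\log d)$. The class $\mathcal H_{k,\theta}$, which contains it, can be learned efficiently at cost $O(\theta k\log d)$.*

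**Proof.** The Halving algorithm gives the first mistake bound. For the second, put $r=\theta+\frac12$. Corollary 5 of Sabato et al. (2015) concerns the loss $[\frac12-y(\langle w,x\rangle-\theta)]_+$. It states that over $T\ge4k\ln(d)/r$ rounds, their variant of Winnow has regret at most $\sqrt{16rk\ln(d)T}+4k\ln d$ with respect to $\mathcal H_{k,\theta}$.

Take $T=\lceil100rk\ln d\rceil$ and update only on mistakes. On realizable data, $T$ mistakes would give regret at least $T/2$, whereas the bound is at most $0.44T$. So there are fewer than $T$ mistakes. The batch bounds follow because a mistake bound $B$ yields a batch learner that uses $O(B/\epsilon)$ examples (Littlestone, 1989). ∎

## 4. A Generator with Two Keys per Output

We now construct the generator. Let $t\le M\le b$ be powers of two with $M\ge2$, and let $n=t^2b$. For $K$ a multiple of $M$, let $\Gamma$ be the disjoint union of $K/M$ complete bipartite graphs, each with $M$ left and $M$ right vertices. Take $q$ and $\chi$ as in Assumption 1.

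**Theorem 5.** *There is a joint distribution of linear maps $f_{uv},g_{uv}:\mathbb Z_q^{tb}\to\mathbb Z_q^{b}$ and vectors $z_{uv}\in\mathbb Z_q^b$, indexed by the edges of $\Gamma$, with the following properties.*

1. *There always exist keys in $\mathbb Z_q^{tb}$, denoted $\sigma_u$ on the left and $\tau_v$ on the right, such that on every edge*
$$
z_{uv}=f_{uv}(\sigma_u)+g_{uv}(\tau_v)+\eta_{uv}\pmod q,\qquad\|\eta_{uv}\|_\infty\le M^2n .
$$

2. *Let $z'$ be uniform and independent of $(f,g)$. A circuit of size $T$ that distinguishes $(f,g,z)$ from $(f,g,z')$ with advantage $\delta$ yields a circuit of size $T+\mathrm{poly}(K,n)$ that solves Ring-LWE in degree $n$ with advantage $\delta/K$.*

A key is $t$ times shorter than the Ring-LWE secret. We will therefore be able to enumerate all values of one key without breaking the generator.

The idea is to turn Ring-LWE samples into a convolution of a short public sequence with a long secret one. If the convolution were cyclic, a Fourier transform would make each output depend on a single Fourier coefficient of the secret sequence. That coefficient is the left key. The convolution differs from a cyclic one in fewer than $t$ positions, and the discrepancy is the right key.

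### 4.1 The Construction

We describe one component of $\Gamma$. The components are generated independently. The indices $u,v,l$ range over $\{0,\dots,M-1\}$, and arithmetic is modulo $q$.

Consider the subrings $\mathcal R_1=\mathbb Z[\zeta^t]$ and $\mathcal R_2=\mathbb Z[\zeta^{t^2}]$, of ranks $tb$ and $b$. Let $\pi_i:\mathcal R\to\mathcal R_i$ delete the monomials outside $\mathcal R_i$. The map $\pi_i$ is $\mathcal R_i$-linear and does not increase $\|\cdot\|_\infty$. Set

$$
\omega=\zeta^{2n/M},\qquad\zeta_l=\zeta\omega^l .
$$

Since $M$ divides $b$, we have $\omega\in\mathcal R_2$. Since $\omega^{M/2}=-1$, we have

$$
\sum_{l=0}^{M-1}\omega^{lj}=\prod_{i=0}^{\log M-1}\big(1+\omega^{2^ij}\big)=0\qquad\text{whenever }M\nmid j. \tag{2}
$$

Also, $M$ is invertible modulo $q$, because $q$ is odd.

For each right vertex $v$, draw a polynomial $a_v(X)=\sum_{i=0}^{t-1}a_{v,i}X^i$ with uniform coefficients in $\mathcal R_1/q\mathcal R_1$. Draw uniform secrets $s_l\in\mathcal R/q\mathcal R$ and errors $e_{v,l}\sim\chi$. Define

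$$
\beta_{v,l}=a_v(\zeta_l)s_l+e_{v,l},\qquad
c_{v,j}=\sum_{l}\pi_1\big(\zeta_l^{\,j}\beta_{v,l}\big),\qquad
z_{uv}=\pi_2\Big(\sum_{j=0}^{M-1}\omega^{ju}c_{v,j}\Big). \tag{3}
$$

A left key $\sigma$ is an element of $\mathcal R_1/q\mathcal R_1$. A right key $\tau=(\tau[M-t],\dots,\tau[M-1])$ consists of $t$ elements of $\mathcal R_2/q\mathcal R_2$. Each key thus consists of $tb$ residues. The maps are

$$
f_{uv}(\sigma)=\pi_2\big(a_v(\omega^{-u})\,\sigma\big),\qquad
g_{uv}(\tau)=\sum_{j=M-t}^{M-1}\omega^{ju}\,\tau[j].
$$

The first lemma finds the keys.

**Lemma 6.** *The vectors in Eq. (3) satisfy part 1 of Theorem 5.*

**Proof.** For every $j\ge0$ put $S_j=\sum_l\pi_1(\zeta_l^{\,j}s_l)$. By the $\mathcal R_1$-linearity of $\pi_1$,

$$
c_{v,j}=\sum_{i=0}^{t-1}a_{v,i}S_{i+j}+\sum_l\pi_1\big(\zeta_l^{\,j}e_{v,l}\big).
$$

For $0\le j<M$ define

$$
\rho_{v,j}=\sum_{i=0}^{t-1}a_{v,i}\big(S_{i+j}-S_{(i+j)\bmod M}\big).
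$$

This vanishes for $j\le M-t$. Take $\sigma_u=\sum_{j=0}^{M-1}\omega^{ju}S_j$ and $\tau_v[j]=\pi_2(\rho_{v,j})$. Since $\omega^M=1$,

$$
\sum_{j=0}^{M-1}\omega^{ju}\sum_{i=0}^{t-1}a_{v,i}S_{(i+j)\bmod M}=a_v(\omega^{-u})\,\sigma_u .
$$

Because $\omega\in\mathcal R_2$, multiplication by $\omega$ commutes with $\pi_2$. Hence $z_{uv}=f_{uv}(\sigma_u)+g_{uv}(\tau_v)+\eta_{uv}$, where

$$
\eta_{uv}=\sum_{j=0}^{M-1}\sum_l\pi_2\big(\omega^{ju}\pi_1(\zeta_l^{\,j}e_{v,l})\big).
$$

This is a sum of $M^2$ terms, each of $\ell_\infty$-norm at most $n$. ∎

### 4.2 Pseudorandomness

The second lemma shows that the transformations in Eq. (3) preserve uniformity.

**Lemma 7.** *For each $l$, the map $a_v\mapsto a_v(\zeta_l)$ is a bijection onto $\mathcal R/q\mathcal R$. For each $v$, the additive map $(\beta_{v,l})_l\mapsto(z_{uv})_u$ is surjective.*

**Proof.** We have $a_v(\zeta_l)=\sum_{i<t}(a_{v,i}\omega^{li})\zeta^i$. The elements $1,\zeta,\dots,\zeta^{t-1}$ form a basis of $\mathcal R$ over $\mathcal R_1$, and $\omega$ is a unit of $\mathcal R_1$. This proves the first claim.

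Next, fix $0\le j_0<M$ and $\gamma\in\mathcal R_1/q\mathcal R_1$, and take $\beta_{v,l}=M^{-1}\zeta_l^{-j_0}\gamma$. Then for $0\le j<M$,

$$
c_{v,j}=M^{-1}\sum_l\omega^{l(j-j_0)}\,\pi_1\big(\zeta^{j-j_0}\gamma\big).
$$

By Eq. (2), this equals $\gamma$ for $j=j_0$ and zero otherwise. So the map from $\beta$ to $c$ is surjective. The Fourier transform in Eq. (3) is invertible, again by Eq. (2), and $\pi_2$ is surjective. ∎

**Proof (of Theorem 5).** Part 1 is Lemma 6. For part 2, order the $K$ secrets of all the components. One secret $s_l$ at a time, replace the $M$ elements $(\beta_{v,l})_v$ by independent uniform elements. The first of the resulting distributions is that of $(f,g,z)$. By Lemma 7, the last is that of $(f,g,z')$. Some two consecutive distributions are therefore distinguished with advantage at least $\delta/K$.

Suppose that these two differ at the secret $s_l$. Given $M\le n$ challenge pairs $(\alpha_v,\beta_v)$, define $a_v$ by $a_v(\zeta_l)=\alpha_v$ and set $\beta_{v,l}=\beta_v$. By Lemma 7, the polynomials $a_v$ are uniform. Generate everything else as in the two distributions, using freshly drawn secrets and errors. Ring-LWE pairs produce one of the two distributions, and uniform pairs produce the other. ∎

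## 5. From Residues to Bounded Features

The generator gives relations modulo $q$, but a linear classifier needs relations between bounded real numbers. This section converts the former into the latter.

Let $\lambda$ and $J$ be powers of two with

$$
\lambda\ge\log D,\qquad200J\lambda^{10}\le D. \tag{4}
$$

Let $\Delta$ be the largest power of two that is at most $D/100$. Set

$$
t=\lambda^3,\qquad M=J\lambda^5,\qquad b=\Delta/\lambda^5,\qquad n=t^2b=\lambda\Delta . \tag{5}
$$

By Eq. (4), $t\le M\le b$ and $D/200\le n\le D^2$. Let $K\le\sqrt d$ be a multiple of $M$, and apply Theorem 5. We call $(f,g,z)$ a *real* input and $(f,g,z')$ a *random* input.

Split the $b$ output coordinates of each edge into *packets* of $J$ coordinates. Every vertex is incident to $Mb/J=\Delta$ packets, and there are $K\Delta$ packets in total. Let $Q=\{0,\frac1q,\dots,\frac{q-1}q\}$.

**Theorem 8.** *For large $d$ there are a set $\Omega$ of at most $d^{1/5}$ states and a distribution over circuits of size $\mathrm{poly}(d)$ with the following properties. The circuit receives a real or random input, and for each packet $P$ a message $\nu_P\in\mathbb Q^J$ with $\|\nu_P\|_2\le\frac1{10}$. For each packet it outputs two tables $F_P,G_P:\Omega\to Q^J$.*

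1. *On a random input, the joint distribution of the tables does not depend on the messages.*

2. *On a real input, with probability at least $1-1/d$, each vertex $u$ can be assigned a true state $o_u\in\Omega$ so that every packet $P$, on an edge $uv$, satisfies*
$$
\big\|F_P(o_u)-G_P(o_v)-\nu_P\big\|_\infty\le 2/n^2 .
$$

The two ends of a packet will hold nearby vectors of residues. They must lift these to real vectors without wrapping around in any coordinate. Lifting each coordinate separately succeeds with constant probability when the $\ell_1$-distance is small. The next lemma needs only a small $\ell_2$-distance. This is what makes our final bound linear in $\theta$ rather than in $\sqrt\theta$.

### 5.1 Consistent Lifting

The lemma is a discrete form of the rounding scheme of Kindler et al. (2008). We include a proof, which uses correlated sampling as in Holenstein (2007).

**Lemma 9.** *For $q\ge2$ and $J\ge1$ there is a random map $\phi:\mathbb Z_q^J\to Q^J$ such that, for all $A\in\mathbb Z_q^J$ and all $\xi\in\mathbb Z^J$ with $\|\xi\|_2\le q/8$,*

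$$
\mathbb P\big[\phi(A+\xi)-\phi(A)=\xi/q\big]\ge\tfrac14 .
$$

**Proof.** Let $\psi(j)=\max\{0,\min\{j,q-j\}\}$ for $j\in\mathbb Z$. Then $\|\psi\|_2^2\ge(q^3-q)/12\ge q^3/16$, and $\|\psi(\cdot+1)-\psi\|_2^2\le q$. By the triangle inequality, the unit vector $\bar\psi=\psi/\|\psi\|_2$ is within distance $4|j|/q$ of its translate by $j$. Their inner product therefore lies in $[0,1]$ and is at least $1-8j^2/q^2$.

Let $\Psi(z)=\prod_h\bar\psi(z[h])$ and $\Psi_\xi(z)=\Psi(z+\xi)$. Multiplying the inner products gives

$$
\langle\Psi,\Psi_\xi\rangle\ge1-8\|\xi\|_2^2/q^2\ge\tfrac78,
$$

so $\|\Psi-\Psi_\xi\|_2\le\frac12$. The function $p=\Psi^2$ is a probability distribution supported on $\{1,\dots,q-1\}^J$. By Cauchy–Schwarz,

$$
\sum_z|p(z)-p(z+\xi)|\le\|\Psi-\Psi_\xi\|_2\,\|\Psi+\Psi_\xi\|_2\le1 .
$$

Hence $\sum_z\min\{p(z),p(z+\xi)\}\ge\frac12$.

Write $\overline A$ for the representative of $A$ in $\{0,\dots,q-1\}^J$. Draw an infinite sequence of independent trials $(\rho,U)$, uniform in $\mathbb Z_q^J\times[0,1]$. Say that $A$ *accepts* a trial if $U<p(\overline{A+\rho})$. This has probability $q^{-J}$. Define $\phi(A)=\overline{A+\rho}/q$, using the first trial that $A$ accepts.

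Call a trial *good* if $U<\min\{p(z),p(z+\xi)\}$, where $z=\overline{A+\rho}$. In that case $z+\xi$ is in the support of $p$, so $z+\xi=\overline{A+\xi+\rho}$. Both $A$ and $A+\xi$ then accept the trial, and their lifts differ by $\xi/q$.

A trial is good with probability at least $q^{-J}/2$. It is accepted by at least one of the two points with probability at most $2q^{-J}$. The first trial accepted by either point is therefore good with probability at least $1/4$. ∎

### 5.2 The Tables

A state will consist of a key, together with the index of a successful lift for each incident packet.

**Proof (of Theorem 8).** A state is a pair consisting of a key in $\mathbb Z_q^{tb}$ and a short list $(i_P)$, indexed by the $\Delta$ packets at the vertex. We have

$$
tb\log q=\frac{\Delta\log q}{\lambda^2}=O\Big(\frac{D}{\log D}\Big).
$$

By Proposition 2, $|\Omega|\le d^{0.15+o(1)}\le d^{1/5}$.

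For each packet $P$, draw independent copies $\phi_{P,1},\phi_{P,2},\dots$ of the map in Lemma 9. Only the first $100D$ are used by the circuit, and each is a table with $q^J\le q^{tb}\le d$ entries. Let $f_P,g_P,z_P$ denote the restrictions of the input to the coordinates of $P$. Put $\tilde z_P=z_P-\lfloor q\nu_P\rfloor$ modulo $q$, and define

$$
F_P\big(\sigma,(i_{P'})\big)=\phi_{P,i_P}\big(f_P(\sigma)\big),\qquad
G_P\big(\tau,(i_{P'})\big)=\phi_{P,i_P}\big(\tilde z_P-g_P(\tau)\big).
$$

On a random input, the vectors $\tilde z_P$ are uniform and independent of $(f,g)$, whatever the messages are. This proves part 1.

Now fix a real input, with its keys and errors. For a packet $P$ on the edge $uv$, set

$$
A_P=\tilde z_P-g_P(\tau_v),\qquad\xi_P=\lfloor q\nu_P\rfloor-\eta_P .
$$

Then $f_P(\sigma_u)=A_P+\xi_P$ modulo $q$. Since $M\le n$ and $q\ge n^5$,

$$
\|\xi_P/q-\nu_P\|_\infty\le\frac{1+M^2n}{q}\le\frac2{n^2}.
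$$

In particular, $\|\xi_P\|_2/q\le\frac1{10}+2\sqrt J/n^2\le\frac18$.

Let $i_P$ be the first index $i$ for which $\phi_{P,i}(A_P+\xi_P)-\phi_{P,i}(A_P)=\xi_P/q$. By Lemma 9 and Proposition 2, the lists at all $2K$ vertices are short, except with probability $2Ke^{-3D}\le1/d$. Give each vertex its key and its list. Both ends of $P$ then use the same index, so $F_P(o_u)-G_P(o_v)=\xi_P/q$. ∎

## 6. Lower Bounds

We can now state the lower bounds in full. In this section, $\kappa$ is given by Eq. (1) with $C=10a+11$. The constants $c>0$ and $\theta_0$ are universal. Only the meaning of "large $d$" depends on the learner and on the assumption.

**Theorem 10.** *Under Assumption 1, the following holds for every efficient learner and all large $d$. If $k\le\sqrt d$, $\theta\le k/2$ and $\min\{\theta,\kappa\}\ge\theta_0$, then the cost of the learner on $\mathcal S_{k,\theta}$ over $[0,1]^d$ is at least*

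$$
c\,\min\{\theta,\kappa\}\,k\log d .
$$

**Corollary 11.** *Let $L=\lceil\log(10k)\rceil$. Theorem 10 also holds over $\{0,1\}^d$ for the class of predictors in $\mathcal H_{k,\theta}$ that have at most $kL$ nonzero weights, all in $\{2^{-1},\dots,2^{-L}\}$.*

**Theorem 12.** *Under Assumption 1, the following holds for every efficient learner and all large $d$. Let $k\le\sqrt d$ and $r\le k/2$, and consider $r$-of-$k$ formulas over $\{0,1\}^d$.*

1. *If $\theta_0\le r\le\kappa^{1/3}$, then the cost of the learner is at least $c\,rk\log d$.*
2. *If $\bar r=\min\{r,\sqrt\kappa\}\ge\theta_0$, then the cost is at least $c\,\bar rk\log d/\log^2\bar r$.*

The proofs have a common first step: it is enough to hide many labels in the tables of Theorem 8. We then give three ways of doing so.

### 6.1 From Learners to Distinguishers

A learner of small cost can recognize realizable sequences, while accepting only a small fraction of all labelings.

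**Lemma 13.** *Let $m\le d$, and suppose that an efficient learner has cost less than $m/1000$. Then there is a randomized test on sequences of $m$ examples, running in time $\mathrm{poly}(d)$, with two properties. It accepts every realizable sequence with probability at least $0.6$. For every fixing of its coins and of the instances, it accepts at most $2^{0.82m}$ label vectors.*

**Proof.** For an online learner, accept if it makes at most $m/4$ mistakes. The first property follows from Markov's inequality. Once the coins and instances are fixed, the set of rounds with mistakes determines the labels. So at most $\sum_{i\le m/4}\binom mi\le2^{0.82m}$ label vectors are accepted.

For a batch learner, draw each training example as follows. With probability $8\epsilon$, take a uniformly chosen member of the sequence. Otherwise take $(\mathbf 0,-1)$, which agrees with every predictor. Accept if the sequence was accessed at most $m/8$ times and the hypothesis errs on at most $m/8$ of its members.

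The expected number of accesses is less than $m/125$. A realizable sequence is therefore accepted with probability at least $\frac23-\frac8{125}>0.6$. For fixed coins and instances, an accepted label vector is determined by the accessed labels and the set of errors. There are at most $2^{m/8}\sum_{i\le m/8}\binom mi\le2^{0.82m}$ such vectors. ∎

From now on, let $\lambda$ be the power of two in $[\log^{a+1}D,\,2\log^{a+1}D)$. By the choice of $C$, for large $d$ we have

$$
200\kappa\lambda^{10}\le\min\{k,D\}. \tag{6}
$$

Thus Eq. (4) holds for every power of two $J\le\kappa$.

An *encoding of $m$ labels* is a randomized procedure, of size $\mathrm{poly}(d)$, with three steps:

1. Draw $y\in\{\pm1\}^m$ from a distribution in which no vector has probability above $2^{-0.9m}$.
2. Compute messages from $y$, and obtain the tables of Theorem 8.
3. Compute $m$ instances from the tables and independent coins, with no further access to $y$.

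We require that on a real input the resulting examples are realizable with probability at least $0.9$.

**Lemma 14.** *Under Assumption 1, if a class has an encoding of $m$ labels with $100\le m\le d$, then for large $d$ an efficient learner has cost at least $m/1000$ on that class.*

**Proof.** Suppose that the cost is smaller. Run the encoding and then the test of Lemma 13. A real input is accepted with probability at least $0.9\cdot0.6=0.54$. On a random input the instances are independent of $y$, so the acceptance probability is at most $2^{0.82m}2^{-0.9m}\le2^{-8}$.

By Theorem 5, we obtain a circuit of size $d^{O(1)}=2^{O(D)}$ that solves Ring-LWE in degree $n=\lambda\Delta$ with advantage at least $1/(2K)\ge2^{-O(D)}$. But

$$
\frac n{\log^a n}\ge\frac{D\log^{a+1}D}{200\,(2\log D)^a}=\Omega(D\log D),
$$

so this contradicts Assumption 1. ∎

The assumption is used only in this last step. If Ring-LWE is assumed hard only for size $2^{n^{1-\delta}}$ and advantage $2^{-n^{1-\delta}}$, for a fixed $\delta<1/21$, we may take $\lambda=\Theta(D^{2\delta})$ instead. All three results then hold with $\kappa=\min\{k,\log d\}/(\log d)^{21\delta}$.

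Two of the encodings combine several packets. Let $R$ divide $M$. Decompose each component of $\Gamma$ into $M$ perfect matchings, and cut each matching into sets of $R$ edges. A *group* consists of the $R$ packets that occupy the same position on the edges of one such set. This partitions the packets into $K\Delta/R$ groups. The packets of a group have $2R$ distinct endpoints, and every vertex meets $\Delta$ groups.

In the instances below, every coordinate that is not mentioned is zero.

### 6.2 Fractional Instances

We spread each label over all packets of a group, which keeps every message short.

**Proof (of Theorem 10).** Let $R$ be the largest power of two with $20R\le\min\{\theta,\kappa\}$. Taking $\theta_0$ large ensures that $R\ge8$. Put $J=R$, and let $K$ be the largest multiple of $M$ that is at most $k/100$. By Eq. (6), $M\le k/200$, so $K\ge k/200$.

*Labels and messages.* For each group $P_1,\dots,P_R$, independently draw a uniform flat matrix $Y$. Its entries are the labels. The total number of labels is

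$$
m=K\Delta R=\Omega\big(\min\{\theta,\kappa\}\,k\log d\big),
$$

and $m\le d$ for large $d$. By Proposition 3, each label vector has probability at most $2^{-m(1-1/R^2)}\le2^{-0.9m}$. Let $\nu_{P_l}$ be row $l$ of $H^\top Y/(20R)$. Flatness gives $\|\nu_{P_l}\|_2\le\frac1{10}$, and $HH^\top=RI$ gives

$$
20\sum_{l=1}^R H_{il}\,\nu_{P_l}[h]=Y_{ih}. \tag{7}
$$

*Instances.* Allocate $20$ identical coordinates to every pair of a vertex and a state. The instance with label $Y_{ih}$ is defined as follows. For every $l\in[R]$ and $o\in\Omega$, the coordinates of state $o$ at the left and right ends of $P_l$ have the respective values

$$
\tfrac12+H_{il}\big(F_{P_l}(o)[h]-\tfrac12\big)
\qquad\text{and}\qquad
\tfrac12-H_{il}\big(G_{P_l}(o)[h]-\tfrac12\big).
$$

Both values lie in $[0,1]$.

*The target.* Suppose that true states exist, which on a real input has probability at least $1-1/d$. Let $w$ select their $40K$ coordinates. By Theorem 8 and Eq. (7), the instance $x$ with label $Y_{ih}$ satisfies

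$$
\langle w,x\rangle=20R+20\sum_{l=1}^R H_{il}\big(F_{P_l}(o_{u_l})-G_{P_l}(o_{v_l})\big)[h]=20R+Y_{ih}+e,
$$

where $u_lv_l$ is the edge of $P_l$ and $|e|\le40R/n^2\le0.1$. So $w$ separates the examples with margin $0.9$ at threshold $20R$.

To move the threshold to $\theta$, add $\lceil\theta-20R\rceil$ constant coordinates whose values sum to $\theta-20R$, and include them in $w$. Then $\|w\|_1\le0.4k+k/2\le k$. At most $40Kd^{1/5}+k\le2d^{0.7}$ coordinates are in use. We have obtained an encoding of $m$ labels, and Lemma 14 completes the proof. ∎

Binary expansion moves the fractions from the instances to the weights.

**Proof (of Corollary 11).** In the encoding above, replace each coordinate value $\alpha$ by bits $\alpha_1,\dots,\alpha_L$ with $|\alpha-\sum_j2^{-j}\alpha_j|\le2^{-L}$. Replace each unit weight by the weights $2^{-1},\dots,2^{-L}$. The $\ell_1$-norm does not increase. Every inner product changes by at most $k2^{-L}\le0.1$, so the margin remains above $\frac12$. The number of coordinates in use is at most $2Ld^{0.7}\le d$. ∎

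### 6.3 Boolean Instances and Boolean Weights

When the weights are Boolean too, rounding the instances of Section 6.2 would introduce errors larger than the margin. Instead, we let both ends of a packet compare their values with a common cut point. For real numbers $F,G,U$,

$$
\mathbb 1[F>U]+\mathbb 1[G\le U]=1+\mathbb 1[G\le U<F]-\mathbb 1[F\le U<G]. \tag{8}
$$

The sum can therefore deviate from $1$ only in the direction of $F-G$. For part 1 of the theorem we use many cut points on one packet. For part 2 we use one cut point on each of many packets.

**Proof (of Theorem 12, part 1).** Put $L=r-1$, and let $J$ be the largest power of two that is at most $L^2/400$. Let $K$ be the largest multiple of $M$ that is at most $k/(2L)$. Since $L^3\le\kappa$, Eq. (6) gives $M\le k/(4L)$. Hence $K\ge k/(4L)$.

Give each packet $P$ an independent uniform label vector $y_P\in\{\pm1\}^J$, and the message $\nu_P=2y_P/L$. Its norm is at most $\frac1{10}$. The number of labels is $m=K\Delta J=\Omega(rk\log d)$, and $m\le d$.

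The coordinates are indexed by a vertex, a state $o$, and a cut point $U\in\{0,\frac1L,\dots,\frac{L-1}L\}$. There are at most $kd^{1/5}$ of them. In the instance with label $y_P[h]$, the coordinates at the left end of $P$ are $\mathbb 1[F_P(o)[h]>U]$. Those at the right end are $\mathbb 1[G_P(o)[h]\le U]$. The target selects the $2KL\le k$ coordinates of the true states.

Let $F,G\in[0,1)$ be the two table entries at the true states. By Theorem 8, $y_P[h](F-G)\ge2/L-2/n^2\ge1/L$. If the label is positive, then $[G,F)$ contains a cut point. By Eq. (8), at least $L+1=r$ selected coordinates then equal one. If the label is negative, at most $L$ of them do. This is an encoding of $m$ labels, and Lemma 14 applies. ∎

**Proof (of Theorem 12, part 2).** Let $R$ be the largest power of two that is at most $\bar r/2$, and put $\gamma=4\log R$. Let $J$ be the largest power of two that is at most $R^2/(100\gamma^2)$. For $\theta_0$ large we have $R\le J\le\kappa$, so $R$ divides $M$. Choose $K\in[k/200,k/100]$ as in the proof of Theorem 10.

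*Labels and messages.* Give each group $P_1,\dots,P_R$ an independent uniform label vector $y\in\{\pm1\}^J$. Give all its packets the message $\gamma y/R$, whose norm is at most $\frac1{10}$. The number of labels is

$$
m=K\Delta J/R=\Omega\big(\bar rk\log d/\log^2\bar r\big),
$$

and $m\le d$.

*Cut points.* For each group, draw independent uniform arrays $U^{(1)},U^{(2)},\dots\in Q^{R\times J}$. Only the first $100D$ will be used in the instances. Suppose that true states exist, and let $F_{lh},G_{lh}\in Q$ be the $h$-th entries of the tables of $P_l$ at these states. Then $y[h](F_{lh}-G_{lh})\ge\gamma/(2R)$.

Call an array $U$ *correct* if, for every $h$ with $y[h]=1$, some $l$ satisfies $G_{lh}\le U_{lh}<F_{lh}$. For such an $h$, each $l$ satisfies this independently with probability $F_{lh}-G_{lh}\ge\gamma/(2R)$. An array is therefore incorrect with probability at most

$$
Je^{-\gamma/2}\le J/R^2\le\tfrac12 .
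$$

Associate with each group the index of its first correct array. By Proposition 2, the $\Delta$ indices of the groups at each vertex form a short list, except with total probability $1/d$.

*Instances.* The coordinates are indexed by a vertex, a state $o$, and a short list with one entry for each group at that vertex. There are at most $2Kd^{0.35}\le d/2$ of them. Consider the instance with label $y[h]$ in a given group, and a coordinate whose list assigns the index $j$ to this group. At the left end of $P_l$ its value is $\mathbb 1[F_{P_l}(o)[h]>U^{(j)}_{lh}]$. At the right end its value is $\mathbb 1[G_{P_l}(o)[h]\le U^{(j)}_{lh}]$. Since all short lists are present, the instances can be computed without knowing which arrays are correct.

*The target.* At each vertex, select the coordinate of its true state and its list of first correct indices. By Eq. (8), at least $R+1$ selected coordinates equal one on a positive example, and at most $R$ do on a negative one. Add $r-R-1$ coordinates that are always one, and select them too. The target then has threshold $r$ and at most $2K+r\le k$ variables. On a real input it realizes the examples with probability at least $1-2/d$, so Lemma 14 applies. ∎

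In both parts, selecting additional coordinates that are always zero makes the number of variables exactly $k$.
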